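# Surrogate Assisted Risk Prediction without Learning the Imputation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk models built from electronic health records rely on a few chart-reviewed outcomes and on many records that carry only surrogates of the outcome. Surrogate assisted methods allow the risk model to be dense. They learn an imputation model from the $n$ labels, however, so that model has to be simple. We show that this requirement can be removed. Using the $N$ records without their outcomes, we compress each covariate vector so that its products with the observed outcomes identify the risk model with small variance. For $p$ covariates and an imputation class of log-cardinality $V$, the squared error is of order $\{1+I(X;S)\}/n+(p+V)/N$. Here $I(X;S)$ is the mutual information between covariates and surrogates. The surrogates may mediate the covariate effects, be consequences of the outcome, or be a mix of both. No model is assumed for their joint law with the covariates. When their roles are known only up to $e^L$ possibilities, we determine the minimax rate up to constants and attain it with one adaptive estimator. For known roles, we also give intervals for the risk of a new patient that remain informative when $p\gg n$.

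## 1 Introduction

Health systems linked to biobanks make it possible to predict disease from thousands of genetic and clinical covariates $X$. The obstacle is the outcome $Y$. Establishing it requires chart review, which is affordable for only $n$ of the $N$ patients in a cohort. Every record does contain surrogates $S$ of the outcome, such as diagnostic codes, laboratory values and clinical notes. The practical question is how many charts must be reviewed once these surrogates are fully exploited.

Hou, Guo and Cai (2021) gave an answer with their surrogate assisted semi-supervised (SAS) procedure. It fits a sparse imputation model for $Y$ given $(X,S)$, then regresses the imputed outcomes on $X$. With $p$ covariates and $q$ surrogates, its squared error is of order

$$
\frac{s_\gamma\log(p+q)}{n}+\frac{s_\beta\log p}{N}, \tag{1}
$$

where $s_\gamma$ and $s_\beta$ are the sparsities of the imputation and risk models. The risk model is thus paid for by unlabeled records, and the imputation model by labels.

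Three difficulties remain.

1. Information on the outcome may be spread over a long record, so that no adequate imputation model can be learned from $n$ labels.
2. Many surrogates are consequences of the disease. If a binary code $S$ is independent of $X$ given $Y$ and the logistic risk model holds, then $\operatorname{logit}P(Y=1\mid X,S)=\beta_0^\top X+a+bS$. The imputation model is then as dense as the risk model.
3. The SAS interval for a patient $x$ has length of order $\|x\|_2/\sqrt n$ on the logit scale. For a typical patient this is $\sqrt{p/n}$.

We address all three. Suppose that the imputation class has log-cardinality at most $V$, that $I(X;S)\le I$, and that the roles of the surrogates are known up to $e^L$ possibilities. We prove that the square of the minimax error for a dense risk model is of order

$$
\Psi=\min\left\{1,\ \frac pn,\ \frac{\min\{V,\ I+L,\ \sqrt{nI}\}}{n}+\frac{p+V}{N}\right\}. \tag{2}
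$$

The entry $V$ in the inner minimum corresponds to (1). The other two entries do not involve the size of the imputation class. Both models may therefore be far too complex for the labeled sample. The information can be small even when $p$ and $q$ are huge. For instance, it is at most $\log K$ if the covariates affect the surrogates only through a latent state with $K$ values.

In the supervised setting, consistent estimation requires sparsity below about $n/\log p$ (Raskutti, Wainwright and Yu, 2011). Intervals for a fixed dense contrast cannot adapt to unknown sparsity (Cai and Guo, 2017). In the semi-supervised setting, much recent work improves the efficiency of inference on low dimensional targets (Kallus and Mao, 2020; Angelopoulos et al., 2023; Ji, Lei and Zrnic, 2025; Ying et al., 2026). Xia and Wainwright (2024) extend imputation followed by regression to general function classes, with the imputation again fitted to the labeled data. Proposition 2 shows that this order of operations cannot attain (2). Zhang et al. (2022) use a surrogate downstream of the outcome to estimate the direction of a regression vector from unlabeled data.

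The closest precedent for the term $I/n$ is in multi-view learning. For linear regression with known covariances and redundant views, Kakade and Foster (2007) obtain a variance bounded by the sum of squared canonical correlations divided by $n$. Ando and Zhang (2007), Lee et al. (2021) and Tosh, Krishnamurthy and Hsu (2021) save labels by first learning a conditional expectation or a density ratio between the views. The surrogate score of Athey et al. (2019) similarly replaces a treatment indicator by its regression on the surrogates. We neither model nor estimate such an object. To our knowledge, no earlier result gives the joint dependence on $n$ and $N$ in (2), or the cost of unknown roles.

Our procedure passes once through the records without looking at outcomes. It replaces each $X_i$ by a short vector $r_i$, so that $X_i-r_i$ is nearly orthogonal in the sample to every candidate imputation. We then average $r_iY_i$ over the labeled records. The aim resembles that of balancing weights (Hirshberg and Wager, 2021). The sequential construction uses approachability (Blackwell, 1956), exponential weights (Cesa-Bianchi and Lugosi, 2006) and defensive forecasting (Vovk, Takemura and Shafer, 2005). Mutual information controls a data-dependent projection, as in Russo and Zou (2016).

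Section 2 describes the setting and Section 3 the procedures. Section 4 states the upper bounds, the minimax theorem and the results on individual prediction. All proofs are in the Supplementary Material.

## 2 Settings and Notations

The complete data are $N$ independent copies of $(Y,W)$, where $W=(X,S)$, $Y\in[0,1]$, $X\in\mathbb R^p$ and $S\in\mathbb R^q$. An intercept may be included in $X$. The outcome is observed on a simple random sample of $n$ records, with $2\le n\le N$.

Let $g:\mathbb R\to[0,1]$ be a continuously differentiable link with $0\le g'\le1$ and antiderivative $G$. The target $\beta_0$ solves

$$
E\{Xg(\beta_0^\top X)\}=\mu,\qquad \mu:=E(XY).
$$

The risk model $g(\beta_0^\top X)$ need not be correct.

The imputation class $\mathcal H$ is a finite set of functions of $W$, bounded in absolute value by $B$. We assume $\log|\mathcal H|\le V$, with $V\ge1$. An infinite class is replaced by a net of resolution $n^{-1/2}$. The next definition describes the roles of the surrogates.

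**Definition 1.** A *structure* $\tau=(M,D,\mathcal H_\tau)$ consists of a statistic $M=M(W)$, a statistic $D=D(W)$ with values in a known compact set $\mathcal D\subset\mathbb R^k$, and a nonempty subclass $\mathcal H_\tau\subset\mathcal H$. The members of $\mathcal H_\tau$ have the form

$$
h(W)=c_h(M)^\top D,\qquad \sup_m\ \sup_{\delta\in\mathcal D}|c_h(m)^\top\delta|\le B .
$$

The *defect* of the structure is

$$
\Delta_\tau=\min_{h\in\mathcal H_\tau}\big\|E\{Y-h(W)\mid X,M\}\big\|_{L_2}.
$$

A function with zero defect is analogous to the bridge functions of proximal causal inference (Miao, Geng and Tchetgen Tchetgen, 2018). Two mechanisms produce one.

*Mediating surrogates.* Suppose $E(Y\mid X,M)=f(M)$, as under the criterion of Prentice (1989). Take $k=1$, $D=1$ and $h=f(M)$.

*Downstream and mixed surrogates.* Suppose $Y$ is binary and some surrogate $S_j\in[0,1]$ satisfies $E(S_j\mid Y,X,M)=f_Y(M)$, with $|f_1-f_0|\ge b_0>0$. Take $k=2$, $D=(1,S_j)^\top$ and

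$$
h=\frac{S_j-f_0(M)}{f_1(M)-f_0(M)}. \tag{3}
$$

Then $E(h\mid Y,X,M)=Y$. The sensitivity and specificity of $S_j$ may vary with the other surrogates in $M$. The dependence of $Y$ on $X$ is unrestricted.

In both cases, $M$ may also contain covariates with direct effects. The analyst supplies a finite list $\mathcal T$ of candidate structures, with $\log|\mathcal T|\le L$. We also use the unconditional defect

$$
\Delta_0=\min_{h\in\mathcal H}\big\|E[X\{Y-h(W)\}]\big\|_2 .
$$

The condition $\Delta_0=0$ is the moment condition on which SAS rests. It follows from $\Delta_\tau=0$.

**Notations.** Fix $1\le s\le p$; the dense case is $s=p$. Put

$$
\bar p=s\log(ep/s),\qquad \mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le R\}.
$$

Let $\Theta$ be the set of unit vectors with at most $2s$ nonzero entries, and let $\|v\|_*=\sup_{\theta\in\Theta}\theta^\top v$. Fix a symmetric set $\Theta_0\subset\Theta$ containing a $1/2$-net of the unit sphere of each coordinate subspace of dimension $\min(2s,p)$. It can be chosen with $\log|\Theta_0|\le C\bar p$. The supremum of any seminorm over $\Theta$ is at most twice its maximum over $\Theta_0$.

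Information is measured in nats. The constants $c,C>0$ depend only on $B$, $R$ and the constants of Assumption 1, and may change between lines.

## 3 Methodology

Set aside $n_2=\lfloor n/2\rfloor$ labeled records for validation. Shuffle the other $N_1=N-n_2$ records, and write $\mathbb P_N$ for their average. Let $\mathcal L$ be the positions of the $n_1=n-n_2$ labeled records among them. Then $\mathcal L$ is a uniformly random subset, independent of the records.

Any estimate $v$ of $\mu$ gives a fitted risk model

$$
\hat\beta(v)\in\arg\min_{\beta\in\mathcal B}\hat\ell(\beta;v),\qquad
\hat\ell(\beta;v)=\mathbb P_NG(\beta^\top X)-\beta^\top v .
$$

### 3.1 Estimation under a Given Structure

Suppose $h$ has zero defect, and $r=r(X,M)$ satisfies $E\{(X-r)h\}=0$. Then

$$
E(rY)=E(rh)=E(Xh)=\mu .
$$

If the orthogonality holds for every member of $\mathcal H_\tau$, we never need to know which member is correct. Given vectors $r_i$, we therefore set

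$$
\hat\mu=\frac1{n_1}\sum_{i\in\mathcal L}r_iY_i,\qquad Z_i=X_i-r_i. \tag{4}
$$

The $r_i$ should be short, since they determine the variance. Also, $r_i$ may use record $i$ only through $(X_i,M_i)$, because $Y_i-h(W_i)$ can be correlated with $D_i$. We meet both requirements by constructing the $r_i$ in sequence.

**Kernel version.** Let $K$ be a positive semidefinite kernel. For $i=1,\dots,N_1$, let $r_i$ be the orthogonal projection of $X_i$ onto the column space of the $p\times k$ matrix

$$
\Phi_i=\sum_{j<i}K(M_j,M_i)Z_jD_j^\top. \tag{5}
$$

This takes polynomial time and requires no tuning beyond the kernel.

**General version.** Let $\eta_0=1/(8\sigma)$, with $\sigma$ from Assumption 1, and fix $0<\eta\le\eta_0$. For $a=(\theta,h)\in\Theta_0\times\mathcal H_\tau$, define

$$
\phi_a(z,m,\delta)=\eta(\theta^\top z)\,c_h(m)^\top\delta+\eta^2(\theta^\top z)^2 .
$$

Let $w_i$ be the probability vector with $w_i(a)\propto\exp\{\sum_{j<i}\phi_a(Z_j,M_j,D_j)\}$. Take $r_i$ to be the minimizer of the strongly convex function

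$$
F_i(r)=\max_{\delta\in\mathcal D}\ \log\sum_aw_i(a)\exp\{\phi_a(X_i-r,M_i,\delta)\}+\frac{\|r\|_2^2}{n_1}. \tag{6}
$$

Denote the resulting estimator (4) by $\hat\mu_{\tau,\eta}$.

### 3.2 Adaptation to Unknown Roles

We compare three families of estimates $v_j$ of $\mu$, with weights $\pi_j$ whose sum is at most one.

1. The estimates $\hat\mu_{\tau,\eta}$, for $\tau\in\mathcal T$ and $\eta$ on the grid $\{\eta_02^l/\sqrt n:l=0,1,\dots,\ 2^l\le\sqrt n\}$. The weight is $2^{-l}/(6|\mathcal T|)$.
2. The imputation estimates $\mathbb P_N(Xh)$, $h\in\mathcal H$. We list them so that each is farthest in $\|\cdot\|_*$ from the set of its predecessors (Gonzalez, 1985). The $l$-th has weight $1/\{3l(l+1)\}$.
3. The supervised estimate $n_1^{-1}\sum_{i\in\mathcal L}X_iY_i$, with weight $1/3$.

Let $\tilde\mu$ be the average of $XY$ over the validation records. For a sufficiently large constant $\lambda=\lambda(\sigma,\kappa)$, the final estimator is

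$$
\hat\beta=\hat\beta(v_{\hat j}),\qquad
\hat j\in\arg\min_j\left[\hat\ell\{\hat\beta(v_j);\tilde\mu\}+\frac\lambda n\log\frac1{\pi_j}\right]. \tag{7}
$$

### 3.3 Inference for Individual Prediction

Fix a structure $\tau$. The quality of the compression is measured by

$$
\Gamma_\eta=\max_{\theta\in\Theta_0,\,h\in\mathcal H_\tau}
\left\{\eta\,|\mathbb P_N(\theta^\top Z\,h)|+\eta^2\,\mathbb P_N(\theta^\top Z)^2\right\}
+\frac{\mathbb P_N\|r\|_2^2}{n_1}.
$$

Let $\hat\eta$ minimize $\eta+\Gamma_\eta/\eta$ over the grid, and put

$$
\hat\epsilon=\hat\eta+\Gamma_{\hat\eta}/\hat\eta+\sqrt{\bar p/N},\qquad
\check\beta=\hat\beta(\hat\mu_{\tau,\hat\eta}).
$$

The interval for the risk of a patient with covariates $x$ is

$$
\mathrm{CI}(x)=\left[g(x^\top\check\beta-C_\alpha\hat\epsilon),\ g(x^\top\check\beta+C_\alpha\hat\epsilon)\right]. \tag{8}
$$

The radius $\hat\epsilon$ uses no outcomes, so it is available before any chart is reviewed.

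## 4 Theory

### 4.1 Assumptions

**Assumption 1.** For constants $\sigma\ge1$ and $\kappa>0$:

a) $\|EX\|_2\le\sigma$, and $E\exp\{t^\top(X-EX)\}\le\exp(\sigma^2\|t\|_2^2/2)$ for all $t$.

b) $\beta_0\in\mathcal B$, and the smallest eigenvalue of $E\{g'(\beta^\top X)XX^\top\}$ is at least $\kappa$ whenever $\|\beta\|_2\le R$.

These are the usual tail and curvature conditions for the risk model. They place no condition on the surrogates.

### 4.2 Rates of Estimation

**Theorem 1 (Adaptive estimation).** Under Assumption 1, the estimator (7) satisfies all of the following.

a) For every $\tau=(M,D,\mathcal H_\tau)\in\mathcal T$,

$$
E\|\hat\beta-\beta_0\|_2\le C\left\{\sqrt{\frac{k+I(X;M)+L}{n}+\frac{\bar p+V}{N}}+\Delta_\tau\right\}.
$$

b) With $A=V$,

$$
E\|\hat\beta-\beta_0\|_2\le C\left\{\sqrt{\frac An+\frac{\bar p+V}{N}}+\Delta_0\right\}.
$$

If the members of $\mathcal H$ depend only on $S$, this also holds with $A=\sqrt{n\{1+I(X;S)\}}$. If, in addition, $Y$ is binary and $S\perp X\mid Y$, it holds with $A=\log n$.

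c) $E\|\hat\beta-\beta_0\|_2\le C\sqrt{\min(1,\bar p/n)}$.

Part a) is the main gain. The complexity $V$ is divided by $N$, and an approximately valid structure costs only its defect. Part b), applied to a net of bounded sparse working models, recovers (1) with $\log(p+q)$ replaced by $\log\{(p+q)n\}$. Part c) retains the supervised rate when every assumption on the surrogates fails.

The next corollary allows an unknown mechanism and unknown direct effects.

**Corollary 1.** Let Assumption 1 hold. Let $Y$ be binary, let $S\in[0,1]^q$, and let each covariate take at most three values. Suppose that, for an unknown set $J$ of at most $a$ covariates, one of the following holds:

- $E(Y\mid W)=f(S,X_J)$;
- for an unknown $j$, $E(S_j\mid Y,X,S_{-j})=f_Y(S_{-j},X_J)$ with $|f_1-f_0|\ge b_0$.

For each $J$ and $j$, suppose the admissible functions $f$, or pairs $(f_0,f_1)$, form a known class. Suppose this class contains an $n^{-1/2}$-net in the supremum norm of log-cardinality at most $V_0$. Then (7) can be specified, with $B=1/b_0$, so that

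$$
\big(E\|\hat\beta-\beta_0\|_2\big)^2\le
C\left\{\frac{1+I(X;S)+a\log(p+1)+\log q}{n}+\frac{\bar p+V_0}{N}\right\}.
$$

For a logistic imputation model with bounded variables and $s_\gamma$ bounded nonzero coefficients, $V_0=O(s_\gamma\log\{(p+q)n\})$. If the model is correct and the first fraction tends to zero, $s_\gamma$ may thus be nearly as large as $N$. In (1) it must be smaller than $n$.

The general version of the procedure enumerates $\Theta_0\times\mathcal H_\tau$, and we do not claim that it is computationally efficient. The kernel version attains the same dependence on $n$ by (5) and one convex minimization.

**Proposition 1.** Let Assumption 1 hold with $s=p$, and let $K(m,m)\le1$ and $\|D\|_2\le1$. Suppose that $E\{Y-c(M)^\top D\mid X,M\}=0$. Suppose the coordinates of $c$ lie in the reproducing kernel Hilbert space of $K$, with $\sum_l\|c_l\|_K^2\le\Lambda^2$ and $\Lambda\ge1$. Then the estimator given by (4) and (5) satisfies

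$$
E\|\hat\beta(\hat\mu)-\beta_0\|_2\le C\sqrt{\frac{k+I(X;M)}{n}+\frac{\Lambda^2p}{N}},
$$

where $C$ depends only on $\sigma$, $\kappa$ and $R$.

### 4.3 Minimax Optimality

Take the logistic link, a binary outcome and $s=p$. Fix $\sigma,R,B\ge1$. Take $\kappa$ small enough that a standard normal $X$ meets the eigenvalue condition; this restriction depends only on $R$.

A *specification* is a triple $(q,\mathcal H,\mathcal T)$ with $\log|\mathcal H|\le V$ and $\log|\mathcal T|\le L$. We require that every $h$, $M$ and $D$ is a function of $S$, and that $k\le2$. Its *model* $\mathcal P$ consists of all laws satisfying Assumption 1, $I(X;S)\le I$, and $\Delta_\tau=0$ for some $\tau\in\mathcal T$.

**Theorem 2 (Minimax rate).** For all $2\le n\le N$, all $p,V,I\ge1$ and all $L\ge0$,

$$
c\sqrt\Psi\ \le\ \sup_{(q,\mathcal H,\mathcal T)}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P}E_P\|\tilde\beta-\beta_0\|_2\ \le\ C\sqrt\Psi,
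$$

with $\Psi$ as in (2). The estimator (7) attains the upper bound for every specification, without knowing $I$. If $N\ge n^2$, the lower bound holds even when only mediating structures are allowed.

We draw three conclusions.

First, for $N\ge n^2$, allowing downstream and mixed mechanisms costs only a constant factor over pure mediation.

Second, ignorance of the roles has a price. When $p$ and $V$ are large and unlabeled data are abundant, the squared error grows from $I/n$ to $(I+L)/n$ and then saturates at $\sqrt{I/n}$. The lower bounds for these terms hold even if the law of $(X,S)$ is known.

Third, the unconditional moment condition does not suffice for the rate $I/n$. It holds in every model $\mathcal P$, including those with $L=V$. Under that condition alone, parts b) and c) of Theorem 1 are therefore optimal.

The lower bound concerns the least favorable class of a given size. A particular class may be easier.

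### 4.4 Intervals for a New Patient

**Theorem 3 (Individual prediction).** Let $x_{\rm new}$ be an independent copy of $X$.

a) Suppose that Assumption 1 holds, $\Delta_\tau=0$ and $N\ge n\log n$. There is a constant $C_\alpha$, depending only on $\alpha,\sigma,\kappa,R,B$, such that the interval (8) satisfies

$$
P\{g(x_{\rm new}^\top\beta_0)\in\mathrm{CI}(x_{\rm new})\}\ge1-\alpha .
$$

Moreover, $E\hat\epsilon\le C\epsilon$ whenever $\epsilon\le1$, where

$$
\epsilon^2=\frac{k+I(X;M)}{n}+\frac{\bar p+V}{N}. \tag{9}
$$

b) In the setting of Theorem 2, there is a specification with the following property. Every interval for $x_{\rm new}^\top\beta_0$ with coverage at least $0.99$ throughout $\mathcal P$ has maximal expected length at least $c\sqrt\Psi$.

The two parts match when $L=0$, $I\le V$ and $I/n+(p+V)/N\le\min(1,p/n)$. Coverage requires no bound on the mutual information.

The interval is conservative, and its coverage is averaged over the new patient. The SAS interval is asymptotically exact for each fixed patient, so the two guarantees differ. In return, the length of (8) can be of order $n^{-1/2}$ when $p\gg n$.

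### 4.5 Comparison with Imputation from the Labeled Data

Let $\mathbb P_{\mathcal U}$ denote the average over the $N-n$ unlabeled records. Procedures that impute and then regress use the outcomes through an estimate of $\mu$ of the form

$$
\hat\mu_{\rm imp}=\hat v+\mathbb P_{\mathcal U}\{X\hat h(W)\}. \tag{10}
$$

Here the vector $\hat v$ and the function $\hat h$ are computed from the labeled records alone. This form covers SAS with any learner in place of the lasso, and any additive correction from labeled residuals.

**Proposition 2.** In the setting of Theorem 2, there is a specification with a single mediating structure, $I=1$ and $V\le C(n+\log p)$ such that the following holds for every $N>n$. Every estimator (10) with $|\hat h|\le B$ satisfies

$$
\sup_{P\in\mathcal P}E_P\|\hat\mu_{\rm imp}-\mu\|_2\ge c\sqrt{\min(1,p/n)}.
$$

For $p\ge n$, these estimators are inconsistent however large $N$ is. On the same model, our procedure estimates $\mu$ and $\beta_0$ at rate $n^{-1/2}$ once $N\ge n(n+p)$.

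# Supplementary Material

Appendix A proves the results of Section 4. It uses two lemmas proved in Appendix B and the standard facts (C1)–(C5) stated in Appendix C.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

The proof has four parts. Part 1 bounds $\Gamma_\eta$, and Part 2 converts this into a bound for $\hat\mu_{\tau,\eta}$. Part 3 treats the fitting and validation steps. Part 4 combines them.

Every estimator in $\mathcal B$ has error at most $2R$. We may therefore assume that $\bar p\le N$ and that the rate being proved is at most one.

#### Part 1: The compression is short and balanced

**Lemma A1.** For $0<\eta\le\eta_0$ and $\epsilon$ as in (9), $E\Gamma_\eta\le C(\eta^2+\epsilon^2)$.

*Proof.* Write $\mathcal A=\Theta_0\times\mathcal H_\tau$ and $\phi_{a,i}=\phi_a(Z_i,M_i,D_i)$. By the definition of the weights,

$$
\sum_i\log\sum_aw_i(a)e^{\phi_{a,i}}
=\log\left\{\frac1{|\mathcal A|}\sum_ae^{\sum_i\phi_{a,i}}\right\}
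\ge\max_a\sum_i\phi_{a,i}-\log|\mathcal A| .
$$

Since $D_i\in\mathcal D$ and $\Theta_0$ is symmetric, it follows that

$$
\Gamma_\eta\le\frac{\log|\mathcal A|}{N_1}+\frac1{N_1}\sum_iF_i(r_i). \tag{A.1}
$$

Condition on the first $i-1$ records and on $M_i=m$. Let $\iota(m)$ be the Kullback–Leibler divergence of the law of $X$ given $M=m$ from the law of $X$. Thus $E\iota(M)=I(X;M)$. By Lemma B1, we can write $X_i=U+\xi$ on an enlarged probability space, where conditionally

$$
E\|U\|_2^2\le C\{1+\iota(m)\},\qquad
Ee^{t^\top\xi}\le e^{\sigma^2\|t\|_2^2}\quad\text{for all }t. \tag{A.2}
$$

Let $\Pi$ be the orthogonal projector onto the column space of

$$
\Phi=\sum_{a=(\theta,h)}w_i(a)\,\theta\,c_h(m)^\top .
$$

This projector is fixed under the conditioning and has rank at most $k$. We compare $r_i$ with $r^*=U+\Pi\xi$. The algorithm need not know $r^*$, because $F_i(r_i)\le F_i(r^*)$ holds pointwise.

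Put $z=X_i-r^*=\xi-\Pi\xi$ and $y_a=\eta\theta^\top z$. For every $\delta\in\mathcal D$,

$$
\sum_aw_i(a)\,y_a\,c_h(m)^\top\delta=\eta z^\top\Phi\delta=0 .
$$

The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $e^{yb+y^2}\le1+yb+Cy^2e^{2y^2}$ for $|b|\le B$. Together with $\log x\le x-1$, this yields

$$
F_i(r^*)\le C\sum_aw_i(a)\,y_a^2e^{2y_a^2}+\frac{\|r^*\|_2^2}{n_1}.
$$

By (A.2), each $\theta^\top z$ is sub-Gaussian with variance proxy $2\sigma^2$. As $\eta\le1/(8\sigma)$, (C2) gives $Ey_a^2e^{2y_a^2}\le C\eta^2$. Also $E\|\Pi\xi\|_2^2\le2\sigma^2k$. Averaging over $m$ and the past,

$$
EF_i(r_i)\le C\eta^2+C\{k+I(X;M)\}/n .
$$

Insert this in (A.1) and use $\log|\mathcal A|\le C\bar p+V$. ∎

#### Part 2: Estimation of $\mu$

Let $h$ attain $\Delta_\tau$. Put

$$
e_i=E\{Y_i-h(W_i)\mid X_i,M_i\},\qquad \zeta_i=Y_i-h(W_i)-e_i .
$$

Then

$$
\hat\mu_{\tau,\eta}-\mu=
\underbrace{\hat\mu_{\tau,\eta}-\mathbb P_N(rY)}_{T_1}
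+\underbrace{\mathbb P_N(r\zeta)}_{T_2}
-\underbrace{\mathbb P_N(Zh)}_{T_3}
-\underbrace{\mathbb P_N(Ze)}_{T_4}
+\underbrace{\mathbb P_N\{X(h+e)\}-\mu}_{T_5}. \tag{A.3}
$$

Given all records and outcomes, $T_1$ is the error of a mean sampled without replacement. Hence

$$
E(\|T_1\|_2^2\mid\text{records and outcomes})\le\mathbb P_N\|r\|_2^2/n_1\le\Gamma_\eta. \tag{A.4}
$$

Let $\mathcal F_i$ be generated by $(Y_j,W_j)_{j<i}$, $X_i$ and $M_i$. Then $r_i$ is $\mathcal F_i$-measurable, $E(\zeta_i\mid\mathcal F_i)=0$ and $E(\zeta_i^2\mid\mathcal F_i)\le(1+B)^2$. Orthogonality of martingale differences gives

$$
E\|T_2\|_2^2\le(1+B)^2\,E\,\mathbb P_N\|r\|_2^2/N_1\le C\,E\Gamma_\eta. \tag{A.5}
$$

The net property and the Cauchy–Schwarz inequality give

$$
\|T_3\|_*\le2\Gamma_\eta/\eta,\qquad
\|T_4\|_*\le2\eta^{-1}\sqrt{\Gamma_\eta\,\mathbb P_Ne^2}.
$$

Finally, $h+e$ is bounded and $E\{X(h+e)\}=\mu$. Thus (C2) gives $E\|T_5\|_*\le C\sqrt{\bar p/N}$.

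Since $n^{-1/2}\le\epsilon\le1$, the grid contains a point $\eta=\eta_02^l/\sqrt n$ in $[\eta_0\epsilon/2,\eta_0\epsilon]$. For this point, Lemma A1 and $E\,\mathbb P_Ne^2=\Delta_\tau^2$ imply

$$
E\|\hat\mu_{\tau,\eta}-\mu\|_*\le C(\epsilon+\Delta_\tau). \tag{A.6}
$$

#### Part 3: Fitting and validation

Define

$$
\Xi=\sup\big|(\mathbb P_N-E)\{\theta^\top X\,g(b^\top X)\}\big|,
$$

where the supremum is over $2s$-sparse $\theta$ and $b$ with $\|\theta\|_2\le1$ and $\|b\|_2\le R$. The increments of the indexed functions are bounded by

$$
|(\theta-\theta')^\top X|+|\theta'^\top X|\,|(b-b')^\top X|,
$$

so they are Lipschitz in the sub-exponential norm. The index set has entropy at most $C\bar p\log(C/u)$ at scale $u$. By (C4), $E\Xi\le C\sqrt{\bar p/N}$.

Let $\beta\in\mathcal B$ and $t=\|\beta-\beta_0\|_2$. Integrating along the segment from $\beta_0$ to $\beta$ and using Assumption 1, we obtain for every $v$

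$$
\frac\kappa2t^2-\Xi t\ \le\ \hat\ell(\beta;v)-\hat\ell(\beta_0;v)+(\beta-\beta_0)^\top(v-\mu)\ \le\ \sigma^2t^2+\Xi t. \tag{A.7}
$$

In particular,

$$
\|\hat\beta(v)-\beta_0\|_2\le\frac2\kappa\big(\Xi+\|v-\mu\|_*\big). \tag{A.8}
$$

Now condition on everything except the validation records. Write $\hat\beta(v_j)-\beta_0=t_ju_j$ with $t_j\ge0$ and $\|u_j\|_2=1$. Put $\gamma_j=u_j^\top(\tilde\mu-\mu)$ and $l_j=\log(1/\pi_j)$.

By (C2), $E\exp(n\gamma_j^2/C_1)\le2$ for a constant $C_1=C_1(\sigma)$. Let $T=\max_j(\gamma_j^2-C_1l_j/n)_+$. Then $E\exp(nT/C_1)\le1+2\sum_j\pi_j\le3$, so $ET\le C/n$. Also,

$$
|t_j\gamma_j|\le\frac\kappa4t_j^2+\frac{T+C_1l_j/n}{\kappa}.
$$

Take $\lambda=C_1/\kappa$. Let $Q_j$ be the criterion in (7) minus $\hat\ell(\beta_0;\tilde\mu)$. By (A.7),

$$
\frac\kappa4t_j^2-\Xi t_j-\frac T\kappa\ \le\ Q_j\ \le\ Ct_j^2+\Xi t_j+\frac T\kappa+\frac{2\lambda l_j}{n}.
$$

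Since $Q_{\hat j}\le Q_j$, we have $t_{\hat j}\le C(t_j+\Xi+\sqrt T+\sqrt{l_j/n})$ for all $j$ simultaneously. With (A.8), this proves

$$
E\|\hat\beta-\beta_0\|_2\le C\,E\min_j\left\{\|v_j-\mu\|_*+\sqrt{l_j/n}\right\}+C\sqrt{\frac1n+\frac{\bar p}N}. \tag{A.9}
$$

#### Part 4: Conclusion

For a), use the candidate in (A.6). Its weight satisfies $l_j/n\le(L+l+2)/n\le L/n+C\epsilon^2$, so (A.9) gives the claim. For c), use the supervised candidate and (C2).

For b), let $\mathcal N(u)$ be the Euclidean covering number of $\{E(Xh):h\in\mathcal H\}$. Put

$$
\Xi'=\max_{h\in\mathcal H}\|(\mathbb P_N-E)(Xh)\|_* .
$$

By (C2), $E\Xi'\le C\sqrt{(\bar p+V)/N}$.

The imputation estimates fall into at most $\mathcal N(u)$ groups, each of diameter at most $2u+2\Xi'$. If there are more than $\mathcal N(u)$ estimates, two of the first $\mathcal N(u)+1$ lie in the same group. In the farthest-point order, the covering radius of the first $\mathcal N(u)$ estimates is at most the distance between these two. Every estimate is therefore within $2u+2\Xi'$ of one of the first $\mathcal N(u)$. Apply this to the function attaining $\Delta_0$. Then (A.9) gives, for every $u>0$,

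$$
E\|\hat\beta-\beta_0\|_2\le C\left\{u+\sqrt{\frac{1+\log\mathcal N(u)}n}+\sqrt{\frac{\bar p+V}N}+\Delta_0\right\}.
$$

The bound $\log\mathcal N(u)\le V$ gives the claim with $A=V$.

Suppose next that every $h$ depends only on $S$, and let $\bar X=E(X\mid S)$. Applying (A.2) with $M=S$ gives $E\|\bar X\|_2^2\le C\{1+I(X;S)\}$. For an independent standard normal vector $\gamma$,

$$
E\max_h\gamma^\top E(Xh)\le B\,E|\gamma^\top\bar X|\le C\sqrt{1+I(X;S)} .
$$

By (C3), $\log\mathcal N(u)\le C\{1+I(X;S)\}/u^2$. Take $u^4=\{1+I(X;S)\}/n$.

Finally, suppose also that $Y$ is binary and $S\perp X\mid Y$. Then

$$
E(Xh)=\sum_{y=0}^1E(X1_{Y=y})\,E(h\mid Y=y)
$$

lies in a bounded subset of a fixed plane. Hence $\log\mathcal N(n^{-1/2})\le C\log n$. ∎

### A.2 Proof of Corollary 1

For each $J$, include the mediating structure with $M=(S,X_J)$. For each $J$ and $j$, include the structure with $M=(S_{-j},X_J)$ and the functions (3). In each structure, use the given net.

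Then we may take $L=\log(q+1)+a\log(p+1)$ and $V=1+V_0+L$. The function (3) is Lipschitz in $(f_0,f_1)$ on the set $|f_1-f_0|\ge b_0$. The true structure therefore has defect at most $C/\sqrt n$. By the chain rule, $I(X;M)\le I(X;S)+a\log3$. Apply Theorem 1a). ∎

### A.3 Proof of Proposition 1

Let $\varphi$ be the feature map of $K$, and put $A_i=\sum_{j\le i}Z_j\otimes\varphi(M_j)\otimes D_j$. By (5),

$$
\langle A_{i-1},\,Z_i\otimes\varphi(M_i)\otimes D_i\rangle=Z_i^\top\Phi_iD_i=0 .
$$

Hence $\|A_{N_1}\|^2\le\sum_i\|Z_i\|_2^2\le\sum_i\|X_i\|_2^2$. For $h=c(M)^\top D$, this gives

$$
E\|\mathbb P_N(Zh)\|_2\le\Lambda\,E\|A_{N_1}\|/N_1\le C\Lambda\sqrt{p/N}.
$$

The projector defining $r_i$ has rank at most $k$ and depends only on $M_i$ and the past. By (A.2), $E\|r_i\|_2^2\le C\{k+I(X;M)\}$.

Now use the decomposition (A.3) with $e=0$. The first inequality of (A.4) gives $E\|T_1\|_2^2\le C\{k+I(X;M)\}/n$. Since $|h|\le\Lambda$ and $\|r_i\|_2\le\|X_i\|_2$, both $T_2$ and $T_5$ have mean squared norm at most $C\Lambda^2p/N$. Conclude by (A.8). ∎

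### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1. For the true structure we have $I(X;M)\le I$ and $\Delta_0=\Delta_\tau=0$.

For the lower bound, note that $\Psi\le\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where

$$
\Psi_1=\min\left(1,\frac pN\right),\qquad
\Psi_2=\min\left(1,\frac pn,\frac VN\right),
$$

$$
\Psi_3=\frac{\min(n,p,V,I)}n,\qquad
\Psi_4=\frac{\min(n,p,V,L,\sqrt{nI})}n .
$$

It suffices to give one specification for each term. In all four, $X$ is standard normal, and we apply Lemma B2 to a family indexed by $\omega\in\{0,1\}^d$. We use that the divergence of a Bernoulli law with mean $g(t)$ from a fair coin is at most $\tanh^2(t/2)\le t^2/4$.

#### Construction 1: The size of the risk model

Let $d=p$, $\beta_\omega=\delta\omega$ and $\delta^2=\min\{1/p,1/(2N)\}$. Let $P(Y=1\mid X)=g(\beta_\omega^\top X)$ and $S=Y$. The structure with $M=S$ and $h(S)=S$ has zero defect, and $I(X;S)\le\log2$.

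The divergence of the data from their law at $\omega=0$ is at most $N\delta^2p/4\le p/8$. Lemma B2 gives the bound $c\sqrt{\Psi_1}$.

#### Construction 2: The size of the imputation class

Let $d=p$, $\beta_\omega=\delta\omega$ and $\delta^2p=\Psi_2/12$. Put $K=\lfloor e^V\rfloor$, so that $\log K\ge V/2$.

Given $X$, let $Y$ and $Y'$ be independent Bernoulli variables with mean $g(\beta_\omega^\top X)$. Let $S_1,\dots,S_K$ be independent random signs, independent of $(X,Y,Y')$. For an unknown index $j\le K$, put $S_0=S_j(2Y'-1)$. Take

$$
M=(S_1,\dots,S_K),\qquad D=(1,S_0)^\top,\qquad h_l=(1+S_lS_0)/2,\quad l\le K .
$$

Then $h_j=Y'$ has zero defect, and $I(X;S)=I(X;Y')\le\log2$.

Let $P_\omega$ be the law of the data averaged over a uniform $j$. Let $Q_\omega$ keep the law of $(X,Y)$ but make all surrogates independent random signs. For fixed $j$, the likelihood ratio with respect to $Q_\omega$ is the product over records of

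$$
1+\tanh(\beta_\omega^\top X/2)\,S_jS_0 .
$$

For two distinct indices, the product of the likelihood ratios has mean one under $Q_\omega$. Each ratio has second moment at most $\exp(N\delta^2p/4)\le e^{V/48}\le K^{0.09}$. Therefore

$$
\mathrm{KL}(P_\omega\|Q_\omega)\le\chi^2(P_\omega\|Q_\omega)\le(K^{0.09}-1)/K\le0.09 .
$$

The ratio $dQ_\omega/dQ_0$ involves only the $n$ labeled pairs $(X,Y)$. Hence

$$
\mathrm{KL}(P_\omega\|Q_0)\le0.09+n\delta^2p/4\le0.09+p/48\le p/8 .
$$

Lemma B2 gives the bound $c\sqrt{\Psi_2}$.

If $V\ge32n$, we may instead take $Y'=Y$. Then $Y=h_j(S)$, so the mediating structure with $M=S$ has zero defect. The factor for a labeled record becomes $1+(2Y-1)S_jS_0$. Cross moments still equal one, and the second moment is at most $2^ne^{V/48}\le K^{0.09}$. The same bound follows.

#### Constructions 3 and 4: Information and unknown roles

For $0\le\rho\le1/2$, put $S=\rho X_{1:d}+\sqrt{1-\rho^2}\,\varepsilon$, where $\varepsilon$ is an independent standard normal vector. Then

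$$
I(X;S)=-\frac d2\log(1-\rho^2)\le d\rho^2 .
$$

Let $Y^*$ be standard normal, jointly Gaussian with $(X,S)$, and uncorrelated with $X_{d+1},\dots,X_p$. Put

$$
\operatorname{Cov}(S,Y^*)=a,\qquad \operatorname{Cov}(X_{1:d},Y^*)=b,\qquad Y=1\{Y^*>0\}.
$$

If $\|a\|_2,\|b\|_2\le1/8$, the joint covariance matrix has eigenvalues in $[1/4,2]$, so the law exists.

The law of $(X,S)$ does not depend on $(a,b)$. By (C5) and data processing, the divergence between the data laws for two parameter values is at most

$$
Cn\big(\|a-a'\|_2^2+\|b-b'\|_2^2\big). \tag{A.10}
$$

Here $\mu=(b,0)/\sqrt{2\pi}$. For standard normal $X$, we have $E\{Xg(\beta^\top X)\}=\beta\,Eg'(\|\beta\|_2X_1)$. Since $g'(t)\ge1/4-t^2/16$, the image of the unit ball contains the ball of radius $3/16$. Thus $\|\beta_0\|_2\le1$. The map is also $1/4$-Lipschitz, so $\|\beta_0-\beta_0'\|_2\ge\|b-b'\|_2$.

In both constructions we take $b=c_0\omega/(2\sqrt n)$, for a small absolute constant $c_0$.

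*Construction 3.* Take $d=\lfloor\min(n,p,V,I)\rfloor$, $\rho=1/2$ and $a=2b$. The conditional covariance of $X_{1:d}$ and $Y^*$ given $S$ is $b-\rho a=0$. Hence $Y\perp X\mid S$. Use the single structure $M=S$, with the $2^d$ functions $P_\omega(Y=1\mid S)$.

*Construction 4.* Take $d=\lfloor\min(n,p,V,L,\sqrt{nI})\rfloor$. We may assume $d\ge1$, since otherwise $\Psi_4\le1/n\le\Psi_3$. Put $\rho=\sqrt{d/n}/2$ and $a_j=c_0/\sqrt d$ for every $j$. Then $I(X;S)\le d^2/(4n)\le I$.

Let $M_\omega=(S_j:\omega_j=1)$. For $j\le d$, the conditional covariance of $X_j$ and $Y^*$ given $M_\omega$ is $b_j-\rho a_j\omega_j=0$. Hence $Y\perp X\mid M_\omega$. Use these $2^d$ mediating structures, each with the single function $P_\omega(Y=1\mid M_\omega)$.

Both constructions respect the bounds $V$, $L$ and $I$. By (A.10), the divergence from the law at $\omega=0$ is at most $Cc_0^2d\le d/8$. Lemma B2 gives the bound $c\sqrt{d/n}$, which is of order $\sqrt{\Psi_3}$ and $\sqrt{\Psi_4}$ respectively.

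It remains to prove the last assertion of the theorem. Constructions 1, 3 and 4 use only mediating structures, and so does the second form of Construction 2 when $V\ge32n$. If $V<32n$ and $N\ge n^2$, then $\Psi_2\le32/n\le32\Psi_3$, so Construction 2 is not needed. ∎

### A.5 Proof of Theorem 3

**Part a).** The bound on $E\hat\epsilon$ follows from Lemma A1 at the grid point used in (A.6).

For coverage, we show that

$$
P(\|\check\beta-\beta_0\|_2>t\hat\epsilon)\le C/t\qquad\text{for }t\ge1. \tag{A.11}
$$

If $\bar p>N$, then $\hat\epsilon\ge1$ and this is trivial. Otherwise use (A.8) and (A.3) at $\eta=\hat\eta$, with $e=0$.

We have $\|T_3\|_*\le2\hat\epsilon$. Markov's inequality handles $\Xi$ and $T_5$, which do not depend on $\eta$. The choice of $\hat\eta$ does not depend on $\mathcal L$, and $\Gamma_{\hat\eta}\le\hat\epsilon^2$. Thus (A.4) gives $P(\|T_1\|_2>t\hat\epsilon)\le t^{-2}$.

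For $T_2$, fix $\eta$ and put $v=\mathbb P_N\|r\|_2^2/n_1$. For an integer $l\ge0$, stop the martingale just before $\sum_{j\le i}\|r_j\|_2^2$ exceeds $n_1N_12^l\eta^2$. Whether term $i$ is retained is $\mathcal F_i$-measurable. The calculation in (A.5) therefore gives

$$
P\big(v\le2^l\eta^2,\ \|T_2\|_2>t2^{l-1}\eta\big)\le\frac{Cn}{N2^lt^2}.
$$

The smallest $l\ge0$ with $v\le2^l\eta^2$ satisfies $2^{l-1}\eta\le\eta+\Gamma_\eta/\eta$. Summing over $l$ and over the $O(\log n)$ grid points,

$$
P(\|T_2\|_2>t\hat\epsilon)\le\frac{Cn\log n}{Nt^2}\le\frac C{t^2}.
$$

This proves (A.11).

Given the data, $x_{\rm new}^\top(\check\beta-\beta_0)$ has second moment at most $2\sigma^2\|\check\beta-\beta_0\|_2^2$. Chebyshev's inequality, (A.11) and the monotonicity of $g$ give the stated coverage.

**Part b).** Use the construction of Section A.4 with the largest $\Psi_i$. It satisfies the conditions of Lemma B2 with $\delta^2d\ge c\Psi$.

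Suppose an interval $J(x)$ has coverage at least $0.99$ and expected length at most $\ell$ throughout the family. Given the data, call $\omega'$ *plausible* if

$$
P_x\{x^\top\beta_{\omega'}\in J(x),\ |J(x)|\le100\ell\}\ge2/3 .
$$

Two applications of Markov's inequality show that the true $\omega$ is plausible with probability at least $0.94$.

For two plausible indices, $|x^\top(\beta_{\omega'}-\beta_{\omega''})|\le100\ell$ with probability at least $1/3$. Since $x$ is standard normal, $\|\beta_{\omega'}-\beta_{\omega''}\|_2\le C\ell$.

Let $\hat\omega$ be a plausible index if one exists, and arbitrary otherwise. Its expected Hamming error is at most $0.06d+C\ell^2/\delta^2$. By Lemma B2, that error is at least $d/4$. Hence $\ell^2\ge c\delta^2d\ge c\Psi$. ∎

### A.6 Proof of Proposition 2

Use Construction 2 with $Y'=Y$ and $\delta^2p=\min(1,p/n)/12$. Take $V=C_2(n+\log p)$, where $C_2\ge32$ is a large constant.

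Apply the divergence calculation of that construction with $N=n$. Assumption 1b) gives $\|\mu_\omega-\mu_{\omega'}\|_2\ge\kappa\|\beta_\omega-\beta_{\omega'}\|_2$. By Lemma B2, every estimator of $\mu$ based on the labeled records alone has average error at least $c\sqrt{\min(1,p/n)}$.

By Jensen's inequality, replacing $\mathbb P_{\mathcal U}(X\hat h)$ in (10) by its conditional mean given the labeled records cannot increase the expected error. Under $(\omega,j)$, that mean equals $E_{Q_0}(X\hat h)+t_{\omega,j}$, where

$$
t_{\omega,j}=E_{Q_0}\{X\hat h\,\tanh(\beta_\omega^\top X/2)\,S_jS_0\}.
$$

These expectations are over one new record, with $\hat h$ held fixed.

The functions $S_jS_0$ are orthonormal under $Q_0$. Bessel's inequality, applied to each coordinate, gives $\sum_j\|t_{\omega,j}\|_2^2\le B^2p$. Under $(\omega,j)$, the labeled data have density at most $2^n$ with respect to $Q_\omega$, which does not depend on $j$. Therefore

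$$
\frac1K\sum_jE_{\omega,j}\|t_{\omega,j}\|_2^2\le\frac{2^nB^2p}{K}.
$$

For large $C_2$, the right side is an arbitrarily small multiple of $1/n$. The remaining term $\hat v+E_{Q_0}(X\hat h)$ uses only the labeled records. The triangle inequality completes the proof. ∎

## B Auxiliary Results

The first lemma splits a tilted sub-Gaussian vector into a short part and a sub-Gaussian part. Its proof uses the optimality condition for rate-distortion problems and mixture likelihoods (Csiszár, 1974; Lindsay, 1983). Eldan (2020) gives related decompositions with control of covariances.

**Lemma B1.** Let $P_0$ be a law on $\mathbb R^p$ with $\int e^{t^\top x}dP_0\le e^{\sigma^2\|t\|_2^2/2}$ for all $t$. Let $\mathrm{KL}(\nu\|P_0)=\iota<\infty$. Then there is a pair $(X,U)$ with $X\sim\nu$ such that

$$
Ee^{t^\top(X-U)}\le e^{\sigma^2\|t\|_2^2}\quad\text{for all }t,\qquad E\|U\|_2^2\le4\sigma^2\iota .
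$$

To obtain (A.2), apply the lemma to the centered covariates and add their mean to $U$.

*Proof.* By (C1), $\nu$ has a finite second moment. Let $\mathsf k(x,u)=\exp\{-\|x-u\|_2^2/(4\sigma^2)\}$. For a sub-probability measure $Q$, put

$$
f_Q(x)=\int\mathsf k(x,u)\,Q(du),\qquad J(Q)=-\int\log f_Q\,d\nu .
$$

The sub-probability measures are vaguely compact. Each $f_Q(x)$ is vaguely continuous in $Q$ and at most one. By Fatou's lemma, $J$ is lower semicontinuous. It is finite at the point mass at zero. Hence it has a minimizer $Q$. This minimizer has mass one, since normalizing would otherwise decrease $J$. Write $f=f_Q$.

Compare $Q$ with $(1-a)Q+a\delta_u$ and let $a\downarrow0$. Monotone convergence of the difference quotients gives

$$
\Lambda(u):=\int\frac{\mathsf k(x,u)}{f(x)}\,\nu(dx)\le1\qquad\text{for every }u .
$$

Since $\int\Lambda\,dQ=1$, we have $\Lambda=1$ almost everywhere under $Q$. Let $(X,U)$ have law $\mathsf k(x,u)f(x)^{-1}\nu(dx)Q(du)$. Its marginals are $\nu$ and $Q$.

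Completing the square, for $Q$-almost every $u$ and all $t$,

$$
E\{e^{t^\top(X-U)}\mid U=u\}=e^{\sigma^2\|t\|_2^2}\,\Lambda(u+2\sigma^2t)\le e^{\sigma^2\|t\|_2^2}.
$$

This proves the first claim. It also shows that $E(X\mid U)=U$.

Comparing $Q$ with the point mass at zero gives $J(Q)\le E\|X\|_2^2/(4\sigma^2)$. Therefore

$$
I(X;U)=J(Q)-\frac{E\|X-U\|_2^2}{4\sigma^2}\le\frac{E\|U\|_2^2}{4\sigma^2}.
$$

Finally, apply (C1) with reference law $P_0\otimes Q$ and the function $(u^\top x-\|u\|_2^2/2)/\sigma^2$. Its exponential has mean at most one under the reference law. Hence

$$
\frac{E\|U\|_2^2}{2\sigma^2}\le\iota+I(X;U)\le\iota+\frac{E\|U\|_2^2}{4\sigma^2},
$$

which proves the second claim. ∎

The second lemma is a standard form of Fano's method.

**Lemma B2.** Let $(P_\omega)_{\omega\in\{0,1\}^d}$ be laws of the data with $\mathrm{KL}(P_\omega\|Q)\le d/8$ for some $Q$. Let $\omega$ be uniform, and let $d_H$ denote the Hamming distance. Then every estimator $\hat\omega$ satisfies $E\,d_H(\hat\omega,\omega)\ge d/4$.

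If also $\|\beta_\omega-\beta_{\omega'}\|_2^2\ge\delta^2d_H(\omega,\omega')$, then every estimator $\tilde\beta$ satisfies $E\|\tilde\beta-\beta_\omega\|_2\ge\delta\sqrt d/8$.

*Proof.* Let $H$ be the binary entropy function and $\bar e=E\,d_H(\hat\omega,\omega)/d$. Independence of the bits, Fano's inequality and the concavity of $H$ give

$$
d\{\log2-H(\bar e)\}\le I(\omega;\text{data})\le d/8 .
$$

Since $\log2-H(1/4)>1/8$, we have $\bar e\ge1/4$.

Given $\tilde\beta$, let $\hat\omega$ index the nearest $\beta_\omega$. Then

$$
2\|\tilde\beta-\beta_\omega\|_2\ge\delta\sqrt{d_H(\hat\omega,\omega)}\ge\delta\,d_H(\hat\omega,\omega)/\sqrt d .
$$

Take expectations. ∎

## C Statements of Existing Results

Facts (C2) and (C3) can be found in Vershynin (2018, Chapters 2 and 7). Fact (C4) follows from Bernstein's inequality and chaining for mixed tails (Dirksen, 2015).

**(C1) Donsker–Varadhan inequality.** For $f$ nonnegative or $P$-integrable, $E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f$.

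**(C2) Sub-Gaussian variables.** Suppose $Ee^{t\xi}\le e^{vt^2/2}$ for all real $t$; we call $v$ a variance proxy. Then $E\xi=0$, $E\xi^2\le v$ and $Ee^{\xi^2/(4v)}\le\sqrt2$. The average of $m$ independent copies has proxy $v/m$. The largest absolute value among $K$ such variables has mean at most $\sqrt{2v\log(2K)}$. Under Assumption 1a), let $\theta$ be a unit vector and $|b|\le B$ a random variable. Then $b\,\theta^\top X$ has, after centering, a proxy bounded by an absolute constant times $B^2\sigma^2$.

**(C3) Sudakov's inequality.** Let $A\subset\mathbb R^p$ have Euclidean covering numbers $\mathcal N(u)$, and let $\gamma$ be standard normal. Then $u\sqrt{\log\mathcal N(u)}\le C\,E\sup_{a\in A}\gamma^\top a$.

**(C4) Chaining.** Let $(f_t)$ be a separable family indexed by a bounded Euclidean set with metric entropy $H(u)$. Suppose that $\|f_t-f_{t'}\|_{\psi_1}\le K\|t-t'\|_2$ and that some $f_t$ is zero. Then the empirical mean $\mathbb P_m$ of $m$ independent observations satisfies

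$$
E\sup_t|(\mathbb P_m-E)f_t|\le CK\int_0^\infty\left\{\sqrt{H(u)/m}+H(u)/m\right\}du .
$$

**(C5) Gaussian divergence.** If $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/4,2]$, then $\mathrm{KL}\{N(0,\Sigma)\|N(0,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F^2$ for an absolute constant $C$.
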